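\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Ass}[Thm]{Assumption}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Near-Minimal Entry-Wise Variance in Low-Rank Matrix Completion from $n^{5/3}$ Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many of the observed entries of a noisy $(n\times n)$ matrix have to be read in order to estimate one entry almost as well as from all of them. In rank one, with equal multiplicative noise variances, every mask contains a core of $O(n^{5/3}\eps^{-1/3})$ entries such that each reconstructible entry can be estimated, within a factor $1+\eps$ of the optimal variance, from the core and its own row and column. This order is optimal for $1/n\le\eps\le1$, even for a single entry and for adaptive, non-linear estimators. Up to logarithms, the same law holds for the Cram\'er--Rao variance in every fixed rank when the factors are random, with a core chosen from the mask alone. For worst-case factors it fails in rank two. We also show that every graph on $n$ vertices has a subgraph with $O(n+n^{5/3}\delta^{-1/3})$ edges which, without reweighting, preserves the Laplacian pseudo-inverse to within $\delta$ in operator norm.
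\end{abstract}

\section{Introduction}

\citet{KT13} estimate a single entry of a noisy rank-one matrix by combining the paths that join its row to its column in the graph of observed positions. The variance of the best combination depends only on the mask and the noise levels. It is an effective resistance \citep{BH09,CXY24}. They suggest that such an estimate may need only a small part of the data. However, their optimal combination uses a basis of the whole path space, which can have order $n^2$ elements, and in general it involves every observation. So does the electrical flow estimator of \citet{CXY24}. We therefore ask: \emph{how many entries, and how many paths, are needed to come within a factor $1+\eps$ of the optimal variance?} The mask is known and arbitrary, and we count the entries whose values are read.

The known sparsification results do not answer this. Spectral and resistance sparsifiers \citep{ST11,BSS12,DKW15,CGP18} have nearly linear size, but they increase the weights of the edges they keep. Here that would mean reducing the noise of an observation already made. Without reweighting, the general bounds for keeping $N$ out of $N_0$ observations lose a factor of order $N_0/N$ \citep{AB13}. The closest works are \citet{CLS19}, who approximate the best $N$-edge subgraph for one resistance within a factor $8$, and \citet{ALSW17}, who approximate the best $N$-point experimental design. Both compare with the best subset of the given size, and do not bound its distance from the full data. To our knowledge, no bound $o(n^2)$ was known for arbitrary masks. We obtain:
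\begin{itemize}
\item a core of $O(n^{5/3}\eps^{-1/3})$ entries which serves all entries of a rank-one matrix at once, and a matching lower bound (Theorems~\ref{Thm:core} and~\ref{Thm:lower})
\item the number of paths needed for one entry, which is $n$ up to logarithms (Theorem~\ref{Thm:paths})
\item the exponent $5/3$ in every fixed rank, for arbitrary masks and random factors, and a rank-two matrix which needs order $n^2$ entries (Theorem~\ref{Thm:rank} and Section~\ref{sec:lowrank})
\item unweighted subgraphs of optimal size which preserve the Laplacian pseudo-inverse, and hence the algebraic connectivity (Theorem~\ref{Thm:green} and Corollary~\ref{Cor:fiedler}).
\end{itemize}
The rank-one results hold at every noise level. The results in higher rank concern the first-order variance, that is, the Cram\'er--Rao bound.

\section{The Combinatorics of Optimal Flows}

\subsection{Known facts}
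We write $C,c$ for positive absolute constants and $|\cdot|$ for the Euclidean or Frobenius norm. Graphs are identified with their edge sets. Each edge $e$ of a graph $G$ carries a vector $x_e$ and an observation $y_e$ with mean $x_e^\top\phi$ and variance $\sigma_e>0$, where $\phi$ is unknown and the $y_e$ are uncorrelated. In the \emph{scalar model}, $x_{vw}=\one_v-\one_w$ for a fixed orientation of the edges.

\begin{Def}
A flow with demand $b$ is a vector $f\in\R^G$ with $\sum_e f_ex_e=b$. Its energy is $\|f\|_\sigma^2=\sum_e\sigma_ef_e^2$. For $H\subseteq G$, let $V_H(b)\in[0,\infty]$ be the least energy of a flow with demand $b$ supported on $H$. For $p\in(0,1]^G$, set
\[
L_H=\sum_{e\in H}\sigma_e^{-1}x_ex_e^\top,\qquad L_p=\sum_{e\in G}p_e\sigma_e^{-1}x_ex_e^\top,\qquad L=L_G,\qquad V=V_G.
\]
\end{Def}
The linear unbiased estimators of $b^\top\phi$ are the sums $\sum f_ey_e$ with $f$ a flow of demand $b$, and the variance is the energy. For $b$ in the range of $L_H$ we have $V_H(b)=b^\top L_H^+b$, attained by weighted least squares on $H$. The optimal flow $f^b$ on $G$ is linear in $b$. It is the only flow with demand $b$ which is a \emph{gradient}, meaning that $f_e=\sigma_e^{-1}x_e^\top\psi$ for some $\psi$. Gradients are orthogonal to flows of demand zero, so every flow $f$ with demand $b$ satisfies
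\begin{equation}\label{eq:pyth}
\|f\|_\sigma^2=V(b)+\|f-f^b\|_\sigma^2 .
\end{equation}
We use two results from the literature. The first is equation~(2.2) of \citet{ALSW17}, with their accuracy parameter set to $1/6$.

\begin{Thm}\label{Thm:round}
If the $x_e$ lie in $\R^d$ and $p\in(0,1]^G$, one can find in polynomial time $H\subseteq G$ with $|H|\le\max(180d,\lceil\sum_ep_e\rceil)$ and $L_H\succeq\frac12L_p$.
\end{Thm}

\begin{Thm}[{\citealp[Theorem 1.6]{Tro12}}]\label{Thm:bern}
Let $Y_k$ be independent centered $(d_1\times d_2)$ matrices with $\|Y_k\|\le R$, and let $\|\sum\E Y_kY_k^\top\|$ and $\|\sum\E Y_k^\top Y_k\|$ be at most $s^2$. Then
\[
\Pr\Big(\big\|\textstyle\sum_kY_k\big\|\ge t\Big)\le(d_1+d_2)\exp\big(-t^2/(2s^2+2Rt/3)\big).
\]
\end{Thm}
For a sum of independent positive semi-definite matrices of norm at most $R$, whose mean has norm at most $1$, this bounds the deviation from the mean with $s^2=R$.

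\subsection{How thinly a flow can spread}
A flow in the scalar model is \emph{acyclic} if orienting its support along the flow creates no directed cycle. Gradients are acyclic. The next lemma is a real-valued form of the bound on the support of an acyclic integer flow, see \citet{KL98} and \citet{RSW18}; the counting argument is theirs.

\begin{Lem}\label{Lem:spread}
Let $f$ be an acyclic flow with demand $b$ on a simple graph with $\nu$ vertices. For all $t>0$,
\[
\sum_e\min(|f_e|/t,1)\le\nu\sqrt{2\|b\|_1/t}.
\]
\end{Lem}
\pf Number the vertices so that all flow runs forward, and let $\ell_e$ be the difference of the numbers of the ends of $e$. At most $\|b\|_1/2$ units leave any initial segment. Summing over the segments gives $\sum\ell_e|f_e|\le\nu\|b\|_1/2$. Since the graph is simple, at most $\nu h$ edges have $\ell_e\le h$. The sum in question is thus at most $\nu h+\nu\|b\|_1/(2th)$. Minimize over $h>0$.\eop

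We now pass from one demand to all demands at once. The device, Gaussian averaging followed by a minimax argument, is borrowed from Maurey--Nikishin factorization.

\begin{Lem}\label{Lem:frac}
Consider the scalar model on a simple graph with $\nu$ vertices. Let $\omega_v>0$ be vertex weights with sum $\Omega$, and let $\delta>0$. There is $p\in(0,1]^G$ with $\sum_ep_e\le C\nu^{4/3}(\Omega/\delta)^{1/3}$ such that, for all $b$ in the range of $L$,
\[
\sum_{e:\,p_e<1}(f_e^b)^2/p_e\le\delta\sum_vb_v^2/\omega_v .
\]
\end{Lem}
\pf Substitute $b_v=\sqrt{\omega_v}z_v$, so that $z$ ranges over a subspace $\mathcal Z$, and write $f_e^b=g_e^\top z$ with $g_e\in\mathcal Z$. Fix $t>0$, and put $\kappa=\sqrt2\nu\Omega^{1/4}$ and $N=\kappa t^{-1/2}$. As $\|b\|_1\le\sqrt\Omega|z|$, Lemma~\ref{Lem:spread} gives
\[
\sum_e\min(|g_e^\top z|/t,1)\le N|z|^{1/2}.
\]
Let $W\succeq0$ be an operator of trace one on $\mathcal Z$, let $\gamma_e=(g_e^\top Wg_e)^{1/2}$, and average over a centered Gaussian $z$ with covariance $W$. Since $\Pr(|g_e^\top z|\ge\gamma_e)>1/4$ and $\E|z|^{1/2}\le1$, we get $\sum_e\min(\gamma_e/t,1)\le4N$.

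Put $\eta=\min(1,N/|G|)$, and for $p\in[\eta,1]^G$ define
\[
\Phi(p,W)=\sum_ep_e+t^{-2}\sum_e(p_e^{-1}-1)\,g_e^\top Wg_e .
\]
For given $W$, the choice $p_e=\max(\eta,\min(\gamma_e/t,1))$ makes the first term at most $5N$ and the second at most $4N$. The function $\Phi$ is convex in $p$ and affine in $W$, and both domains are compact and convex. By the minimax theorem, one $p$ satisfies $\Phi(p,W)\le9N$ for all $W$. Raise each $p_e>1/2$ to $1$. Then
\[
\sum_ep_e\le18N,\qquad\sum_{e:\,p_e<1}g_eg_e^\top/p_e\preceq18t^2N\,I=18\kappa t^{3/2}I .
\]
The claim follows with $t=(\delta/(18\kappa))^{2/3}$.\eop

\subsection{Subgraphs that preserve the pseudo-inverse}
The following lemma holds for arbitrary vectors $x_e$.

\begin{Lem}\label{Lem:reroute}
Let $p\in(0,1]^G$. Suppose that $H$ contains every $e$ with $p_e=1$, and that $L_H\succeq\frac12L_p$. Then, for all $b$ in the range of $L$,
\[
V_H(b)\le V(b)+3\sum_{e:\,p_e<1}\sigma_e(f^b_e)^2/p_e .
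\]
\end{Lem}
\pf Let $f=f^b$, $s=\sum_{e\notin H}\sigma_ef_e^2/p_e$ and $b'=\sum_{e\notin H}f_ex_e$. For the variances $\sigma_e/p_e$, the restriction of $f$ to $G\setminus H$ is a flow with demand $b'$ and energy $s$. Hence $b'^\top L_p^+b'\le s$, and some flow $h$ on $H$ has demand $b'$ and $\|h\|_\sigma^2\le2s$. The flow $f|_H+h$ has demand $b$, and its difference from $f$ has energy $\|h\|_\sigma^2+\sum_{e\notin H}\sigma_ef_e^2\le3s$. Apply~\eqref{eq:pyth}.\eop

\begin{Thm}\label{Thm:green}
Consider the scalar model on a simple graph $G$ with $\nu$ vertices and all $\sigma_e\le1$. For every $\delta>0$ there is $H\subseteq G$, with the same connected components as $G$, such that
\[
|H|\le C\big(\nu+\nu^{5/3}\delta^{-1/3}\big)\qquad\text{and}\qquad L^+\preceq L_H^+\preceq L^++\delta I .
\]
\end{Thm}
\pf Take $p$ from Lemma~\ref{Lem:frac} with $\omega_v=1$, round it by Theorem~\ref{Thm:round}, and add the edges with $p_e=1$. Since $\frac12L_p\preceq L_H\preceq L$, the kernels of $L_H$ and $L$ agree. Lemma~\ref{Lem:reroute} gives the upper bound on their common range.\eop

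Edge connectivity $k$ is always witnessed by a subgraph with at most $k\nu$ edges \citep{NI92}. Taking $\delta=1/\lambda$ gives the spectral analogue, which is sharp by Example~\ref{Ex:fiedler}.

\begin{Cor}\label{Cor:fiedler}
A simple graph on $\nu$ vertices with algebraic connectivity at least $\lambda>0$ has a spanning subgraph with $O(\nu+\lambda^{1/3}\nu^{5/3})$ edges and algebraic connectivity at least $\lambda/2$.
\end{Cor}

\section{Entry-Wise Estimates from a Core of the Mask}

\subsection{The observation model}
From now on $G\subseteq K_{n,n}$, with $n\ge2$, is the completion graph of a mask. Its $\nu=2n$ vertices are the rows and columns, and its edges are the observed positions, oriented from row to column. We write $G_v$ for the set of edges at $v$, and $V_H(i,j)$ for $V_H(x_{ij})$. In rank one we use the model of \citet{KT13}.

\begin{Ass}\label{Ass:one}
The matrix $A$ has rank one and no zero entry. For $e\in G$ we observe $A_e$ times a positive noise factor. The logarithms of these factors are centered and uncorrelated, with known variances $\sigma_e\in[1/\rho,1]$.
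\end{Ass}
The upper bound $1$ is a normalization; only the ratio $\rho\ge1$ matters. Writing $a_{ij}=\log|A_{ij}|=\phi_i-\phi_j$, and $y_e$ for the logarithm of the absolute observed value, we are in the scalar model. The entry $(i,j)$ is reconstructible when $i$ and $j$ are connected, and its sign can be read off any connecting path. The variance of the Kir\'aly--Theran estimator of $a_{ij}$ is $V(i,j)$.

\subsection{One core for all entries}
Let $H\subseteq G$ have the same components as $G$. Let $\tilde\phi$ be a weighted least squares fit to the observations in $H$, and put $\tilde a_{ij}=\tilde\phi_i-\tilde\phi_j$. We correct this fit by the mean residuals of the row and of the column:
\begin{equation}\label{eq:est}
\hat a_{ij}=\tilde a_{ij}+\frac1{c_i}\sum_{e\in G_i}\frac{y_e-\tilde a_e}{\sigma_e}+\frac1{c_j}\sum_{e\in G_j}\frac{y_e-\tilde a_e}{\sigma_e},\qquad c_v=\sum_{e\in G_v}\frac1{\sigma_e}.
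\end{equation}
This reads at most $2n$ entries outside $H$.

\begin{Thm}\label{Thm:core}
Under Assumption~\ref{Ass:one}, for every $\eps\in(0,1]$ there is a core $H\subseteq G$, depending only on $G$, $\sigma$ and $\eps$, with
\[
|H|\le Cn^{5/3}(\rho/\eps)^{1/3},
\]
such that for every reconstructible $(i,j)$ the estimator~\eqref{eq:est} is unbiased and
\[
\Var(\hat a_{ij})\le(1+\eps)V(i,j).
\]
\end{Thm}
\pf Take $H$ from Theorem~\ref{Thm:green} with $\delta=\eps/(2\rho)$. As in the resistance estimates of \citet{LRH14}, we split off the two stars at the terminals. For $v\in\{i,j\}$ let $f^v_e=1/(c_v\sigma_e)$ on $G_v$, and $f_e^v=0$ elsewhere. Then $f^i+f^j$ is the gradient of $\one_i/c_i-\one_j/c_j$. Its demand is $x_{ij}-b$, where
\[
b=\sum_wf^i_{iw}\one_w-\sum_vf^j_{vj}\one_v .
\]
Any flow with demand $x_{ij}$ sums to one on $G_i$ and on $G_j$. By Cauchy--Schwarz, $1/c_i$ and $1/c_j$ are therefore at most $V(i,j)$, and
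\[
|b|^2=|f^i|^2+|f^j|^2\le\rho(1/c_i+1/c_j)\le2\rho V(i,j).
\]
Formula~\eqref{eq:est} says that $\hat a_{ij}=\sum_e(f_e^i+f_e^j)y_e+b^\top\tilde\phi$. This is the estimator of the flow $f^i+f^j+h$, where $h$ is the optimal flow on $H$ with demand $b$. In particular it is unbiased. The optimal flow on $G$ with demand $x_{ij}$ is the gradient $f^i+f^j+f^b$. Using~\eqref{eq:pyth} twice,
\[
\Var(\hat a_{ij})-V(i,j)=\|h-f^b\|_\sigma^2=V_H(b)-V(b)\le\delta|b|^2\le\eps V(i,j).
\]
This is the claim.\eop

\subsection{The number of paths}
The path kernel matrix of \citet{KT13} has one row for each path used. It can be made much smaller than the number of entries read. We identify a simple $i$--$j$ path with its unit flow. The halving step below is a variant of classical flow rounding \citep{Coh95}.

\begin{Thm}\label{Thm:paths}
Under Assumption~\ref{Ass:one}, let $(i,j)$ be reconstructible and $\eps\in(0,1]$. Some linear combination of $O(n\log n\,\log(n\rho/\eps))$ simple $i$--$j$ paths, which together contain $O(n^{5/3}(\rho/\eps)^{1/3})$ entries, is unbiased and has variance at most $(1+\eps)V(i,j)$. On the complete mask with $\sigma_e=1$, more than $n/4$ paths are necessary.
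\end{Thm}
\pf Let $f$ be the optimal flow, and let $k$ be the least power of two with $\nu k^{-3/2}\le\eps/(\rho n)$. By total unimodularity, $kf$ is the mean of a random integer flow $g$ with demand $kx_{ij}$ and $\lfloor kf_e\rfloor\le g_e\le\lceil kf_e\rceil$. We have $\Var(g_e)\le\min(k|f_e|,1/4)$, so Lemma~\ref{Lem:spread} gives
\[
\E\|g/k-f\|_\sigma^2\le\nu k^{-3/2}\le\eps/(\rho n)\le\eps V(i,j).
\]
Fix $g$ satisfying this bound; by~\eqref{eq:pyth}, $g/k$ has the required energy. Each $g_e$ is zero or has the sign of $f_e$, so $g$ is acyclic. By Lemma~\ref{Lem:spread} with $t=1$, its support $S$ has at most $2\nu\sqrt k=O(n^{5/3}(\rho/\eps)^{1/3})$ edges.

The edges on which $g$ is odd form a graph with even degrees. It splits into $O(\nu\log\nu)$ edge-disjoint cycles: remove a longest cycle repeatedly, noting that a graph with $m\ge\nu$ edges has a cycle of length at least $m/\nu$. Subtract from $g$ a unit circulation on each of these cycles, and divide by two. No sign is reversed, so we obtain an acyclic integer flow on $S$ with half the demand. After $\log_2k$ such steps, a single path remains. Thus $g$ lies in the span of one path and $O(\nu\log\nu\log k)$ cycles in $S$.

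Every edge of $S$ lies on a simple $i$--$j$ path in $S$, so $S$ with an extra edge $ij$ has no cut vertex. By Menger's theorem, each cycle in $S$ is joined to $i$ and $j$ by two disjoint, possibly trivial, paths in $S$. Completing these by the two arcs of the cycle writes it as a difference of two simple $i$--$j$ paths. This proves the upper bound.

On the complete mask, $V(i,j)=(2n-1)/n^2<2/n$. A combination of $q$ paths uses at most $q$ entries of row $i$, so its variance is at least $1/q$.\eop

\subsection{Higher rank}\label{sec:rank}
Let $A_{ij}=u_i^\top u_j$, with a factor $u_v\in\R^r$ for every row and every column $v$. The first-order perturbations of $A$ obtained by moving the factors are
\[
x_{ij}^\top\phi=\phi_i^\top u_j-u_i^\top\phi_j,\qquad\phi=(\phi_v)\in(\R^r)^\nu .
\]
So $x_{ij}$ has the block $u_j$ at $i$ and the block $-u_i$ at $j$. We take $\sigma_e=1$. Then $V_H(i,j)$ is the Cram\'er--Rao bound for $A_{ij}$ from the entries in $H$, under additive standard Gaussian noise. If the $|A_e|$ lie between two positive constants, passing to multiplicative noise changes it by a bounded factor.

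The variance now depends on $A$, and optimal flows have no acyclicity property. Example~\ref{Ex:two} shows that Theorem~\ref{Thm:core} does not extend to all matrices. It does extend to typical ones, and the core can still be chosen a priori.

\begin{Ass}\label{Ass:random}
The mask is fixed. The factors $u_v$ are independent, with $\E u_vu_v^\top=I_r$ and $|u_v|\le K$. In particular, $r\le K^2$.
\end{Ass}
We write $\Lambda$ for a deterministic quantity bounded by $C(K\log n)^C$, which may change from line to line.

\begin{Thm}\label{Thm:rank}
For every mask $G$, every $K\ge1$ and every $\eps\in(0,1]$ there is a random core $H\subseteq G$, drawn independently of the factors from a law depending only on $G,K,\eps$, with the following property. Under Assumption~\ref{Ass:random}, with probability at least $1-1/n$,
\[
|H|\le\Lambda n^{5/3}\eps^{-1/3}\qquad\text{and}\qquad V_{H\cup G_i\cup G_j}(i,j)\le(1+\eps)V(i,j)\quad\text{for all }i,j.
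\]
\end{Thm}
The main step is to dominate every optimal flow in rank $r$ by $r^2$ optimal flows of the scalar model, and to control their demands. It is proved in Appendix~\ref{app}.

\begin{Prop}\label{Prop:dom}
There are a subgraph $G'\subseteq G$ and positive weights $\omega_v$ and $\pi_e$ $(e\in G')$, depending only on $G$ and $K$, with
\[
|G\setminus G'|+\sum_v\omega_v+\sum_e\pi_e\le\Lambda n,
\]
such that under Assumption~\ref{Ass:random} the following hold with probability at least $1-1/(2n)$.
\begin{itemize}
\item[(i)] $x_e^\top L^+x_e\le\pi_e$ for all $e\in G'$.
\item[(ii)] For every $b$ with $V(b)+|b|^2=1$ there are matrices $Q_v\in\R^{r\times r}$ and numbers $\xi_e$ with
\[
|f^b_{vw}|\le K^2|Q_v-Q_w|+\xi_{vw}\quad(vw\in G'),\qquad
\sum_v\frac{|(\Delta Q)_v|^2}{\omega_v}+\sum_{e\in G'}\frac{\xi_e^2}{\pi_e}\le\Lambda,
\]
where $(\Delta Q)_v=\sum_{w:\,vw\in G'}(Q_v-Q_w)$.
\end{itemize}
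\end{Prop}

\noindent{\it Proof of Theorem~\ref{Thm:rank}:} Let $\delta=\eps/\Lambda_1$, with $\Lambda_1\le C(K\log n)^C$ chosen at the end. If $\delta<1/n$, then $n^2\le n^{5/3}\delta^{-1/3}$ and we take $H=G$. Otherwise, let $p^0$ be given by Lemma~\ref{Lem:frac} for the scalar model on $G'$ with unit variances, the weights $\omega$, and this $\delta$. Put $\tau=n^{-1/3}/(C\log(nK))$ with $C$ large. Set $p_e=1$ if $e\notin G'$ or $\pi_e>\tau$, and otherwise
\[
p_e=\min\big(1,\max(p_e^0,\ \pi_e/\delta,\ n^{-1/3})\big).
\]
As $\delta\ge1/n$, we have $\sum p_e\le\Lambda(n^{4/3}+n^{5/3}\delta^{-1/3}+n/\delta)\le\Lambda n^{5/3}\delta^{-1/3}$. Put each edge $e$ into $H$ independently with probability $p_e$.

Fix factors satisfying (i) and (ii). Since $L_p\succeq n^{-1/3}L$, every edge with $p_e<1$ has $x_e^\top L_p^+x_e\le n^{1/3}\tau$. By Theorem~\ref{Thm:bern}, with probability at least $1-1/(2n)$, the set $H$ has the stated size and $L_H\succeq\frac12L_p$.

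For each of the $r^2$ coordinates of $Q$ in (ii), the differences $Q_v-Q_w$ form an optimal scalar flow on $G'$, whose demand is that coordinate of $\Delta Q$. Therefore
\[
\sum_{e:\,p_e<1}\frac{(f_e^b)^2}{p_e}\le2K^4\delta\sum_v\frac{|(\Delta Q)_v|^2}{\omega_v}+2\delta\sum_e\frac{\xi_e^2}{\pi_e}\le\Lambda\delta .
\]
By Lemma~\ref{Lem:reroute} and homogeneity, all $b$ in the range of $L$ satisfy
\begin{equation}\label{eq:add}
V_H(b)-V(b)\le\Lambda\delta\,\big(V(b)+|b|^2\big),
\end{equation}
where this $\Lambda$ does not depend on $\Lambda_1$.

Now let $V(i,j)<\infty$, with optimal flow $f$. Then $\sum_wf_{iw}u_w=u_j$. Let $f^i$ be the solution of this equation of least norm supported on $G_i$. It has the form $f^i_{iw}=\psi^\top u_w$, so it is a gradient, and $|f^i|^2\le V(i,j)$. Define $f^j$ in the same way from $\sum_vf_{vj}u_v=u_i$. The demand of $f^i+f^j$ is $x_{ij}-b$, where $b$ has the block $f^i_{iw}u_i$ at column $w$ and the block $-f^j_{vj}u_j$ at row $v$. Hence
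\[
|b|^2\le2K^2V(i,j),\qquad V(b)=|f-f^i-f^j|^2\le9V(i,j).
\]
Add to $f^i+f^j$ the optimal flow on $H$ with demand $b$. As in Theorem~\ref{Thm:core}, the energy of the sum is $V(i,j)+V_H(b)-V(b)$. By~\eqref{eq:add}, this is at most $(1+\eps)V(i,j)$ for a suitable $\Lambda_1$.\eop

\subsection{The algorithm}
Algorithm~\ref{Alg} collects the steps in rank one. Steps 1 and 2 take polynomial time and use no observed value. It suffices to solve the convex program in step 1 up to a constant factor, if $t$ is decreased by a constant factor.

\begin{algorithm}[h]
\caption{Estimates entries from a core.\newline
\textit{Input:} the mask, variances $\sigma_e\in[1/\rho,1]$, accuracy $\eps$, access to the $y_e$.\newline
\textit{Output:} $\hat a_{ij}$ for each requested reconstructible entry.\label{Alg}}
\begin{algorithmic}[1]
\STATE With $g_e,t,\eta$ as in Lemma~\ref{Lem:frac} for $\omega_v=1$ and $\delta=\eps/(2\rho)$, minimize $\sum_ep_e+t^{-2}\|\sum_e(p_e^{-1}-1)g_eg_e^\top\|$ over $p\in[\eta,1]^G$.
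\STATE Raise each $p_e>1/2$ to $1$, round $p$ to $H$ by Theorem~\ref{Thm:round}, and add the edges with $p_e=1$.
\STATE Read the entries in $H$ and compute the weighted least squares fit $\tilde\phi$.
\STATE For each request $(i,j)$, read row $i$ and column $j$ and return~\eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

\section{Extremal Masks}

Let $n\ge5$, $q=\lfloor(n-1)/2\rfloor$, $1\le k\le q$ and $m=\lfloor q/k\rfloor$. The \emph{chain mask} has disjoint vertex sets $U_0=\{i\},U_1,\dots,U_{2k+3}=\{j\}$ of sizes
\[
1,\ q,\ \underbrace{m,\dots,m}_{2k},\ q,\ 1 .
\]
Sets with even index consist of rows, and sets with odd index of columns. The observed positions are the complete bipartite graphs $D_s$ between $U_s$ and $U_{s+1}$. We call $D_2,\dots,D_{2k}$ \emph{inner}, and the other four \emph{outer}. There are $(2k-1)m^2\ge q^2/(4k)$ inner entries.

\subsection{Rank one}
\begin{Thm}\label{Thm:lower}
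Let $n\ge5$, $\rho\ge1$ and $\eps\in(0,1]$. There are a mask, variances in $[1/\rho,1]$ and a reconstructible entry $(i,j)$ with the following property. Under independent Gaussian logarithmic noise, every procedure that reads at most
\[
c\min\big(n^2,\ n^{5/3}(\rho/\eps)^{1/3}\big)
\]
entries has mean squared error greater than $(1+\eps)V(i,j)$ for $a_{ij}$, at some rank-one matrix. The procedure may be adaptive, randomized, non-linear and biased.
\end{Thm}
\pf Take the chain mask with $k=\lceil(3q\eps/\rho)^{1/3}\rceil\le q$. Give the entries of $D_s$ the variance $\sigma_s=1$ if $D_s$ is inner, and $\sigma_s=1/\rho$ otherwise. The flow which is spread evenly over each $D_s$ is a gradient. So $V(i,j)=\sum_s\sigma_s/|D_s|=V_{\rm out}+V_{\rm in}$, where
\[
V_{\rm out}\le\frac4{\rho q},\qquad V_{\rm in}=\frac{2k-1}{m^2}\ge\frac{k^3}{q^2}\ge\frac{3\eps}{\rho q}.
\]
In particular, $2V_{\rm in}>\eps V_{\rm out}$.

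Let $\phi$ be constant on each $U_s$, with independent $\mathcal N(0,T)$ differences $\theta_s$ between $U_s$ and $U_{s+1}$. Then $a_{ij}=\sum\theta_s$, and each entry of $D_s$ is a noisy observation of $(-1)^s\theta_s$. The selection rule does not affect the posterior. So if the procedure reads $N_s$ entries of $D_s$, the posterior variance of $a_{ij}$ is $\sum_s(N_s/\sigma_s+1/T)^{-1}$. The Bayes risk is at least the minimum of this over the finitely many admissible $(N_s)$.

Suppose that $\sum N_s\le(2k-1)m^2/4$ always, and let $T\to\infty$. Using $N_s\le|D_s|$ for the outer terms and Cauchy--Schwarz for the inner ones, the worst-case risk is at least
\[
V_{\rm out}+4V_{\rm in}>(1+\eps)(V_{\rm out}+V_{\rm in}).
\]
Finally, $(2k-1)m^2/4\ge q^2/(16k)$, which has the stated order.\eop

\begin{Ex}\label{Ex:fiedler}
Replace each vertex of a path on $k\ge3$ vertices by $m$ copies, and each edge by $K_{m,m}$. Then $\nu=km$, and the algebraic connectivity is $\lambda=2m(1-\cos(\pi/k))\asymp\nu/k^3$. Using the position on the path as a test vector, a spanning subgraph with $N$ edges has algebraic connectivity at most $12N/(\nu(k^2-1))$. Retaining $\lambda/2$ thus requires $N\ge c\nu^2/k\asymp\lambda^{1/3}\nu^{5/3}$. So Corollary~\ref{Cor:fiedler} and Theorem~\ref{Thm:green} are sharp.
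\end{Ex}

\subsection{Rank two and above}\label{sec:lowrank}
Consider the chain mask in the model of Section~\ref{sec:rank}. Put $S_U=\sum_{v\in U}u_vu_v^\top$, and suppose that $S_{U_s}$ is invertible for $1\le s\le2k+2$. If $D_s$ has row set $X$ and column set $Y$, define
\begin{equation}\label{eq:chain}
f_{vw}=(-1)^s\,(u_v^\top S_X^+u_i)(u_j^\top S_Y^+u_w),\qquad vw\in D_s .
\end{equation}
At each vertex other than $i$ and $j$ the contributions of the two adjacent sets $D_s$ cancel, and the demand is $x_{ij}$. Moreover, the restriction of $f$ to each $D_s$ is a gradient. Indeed, put $Q=S_X^+u_iu_j^\top S_Y^+$, take $\psi_v=Q^\top u_v$ for the rows and $\psi_w=Qu_w$ for the columns in $U_0\cup\dots\cup U_s$, and take $\psi=0$ elsewhere. So $f$ is optimal. Its energy on $D_s$ is $(u_i^\top S_X^+u_i)(u_j^\top S_Y^+u_j)$.

\begin{Prop}
Fix $K$. Suppose that Assumption~\ref{Ass:random} holds and that $|u_v|\ge1$ for all $v$. For $1/n\le\eps\le1/4$ there is a chain mask on which, with probability tending to one as $n\to\infty$, every $H$ with $V_H(i,j)\le(1+\eps)V(i,j)$ has at least $cK^{-4}n^{5/3}\eps^{-1/3}$ entries.
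\end{Prop}
\pf Take $k=\lceil(200\eps q)^{1/3}\rceil$, so that $m\ge cn^{2/3}$. By Theorem~\ref{Thm:bern}, with probability tending to one, $\frac12|U_s|I\preceq S_{U_s}\preceq2|U_s|I$ for $1\le s\le2k+2$. Put $\alpha=|u_i|^2|u_j|^2$. The outer and inner energies of~\eqref{eq:chain} then satisfy
\[
V_{\rm out}\le\frac{12\alpha}q,\qquad V_{\rm in}\ge\frac{(2k-1)\alpha}{4m^2}\ge\frac{50\eps\alpha}q>4\eps V_{\rm out},
\]
and $f_e^2\le16K^4\alpha/m^4$ on inner edges. If $|H|\le(2k-1)m^2/(128K^4)$, then $H$ carries at most half of $V_{\rm in}$. By~\eqref{eq:pyth}, $V_H(i,j)-V(i,j)\ge V_{\rm in}/2>\eps V(i,j)$.\eop

So Theorem~\ref{Thm:rank} is sharp up to the factor $\Lambda$. Its assumption on the factors cannot be dropped.

\begin{Ex}\label{Ex:two}
Let $r=2$, $k=1$ and $n=2q+1$, with $q\ge8$ even. Put $u_i=u_j=(1,\frac12)$. Let $u_v=(1,\pm\frac12)$ on $U_1,U_4$ and $u_v=(1,\pm\frac1{2\sqrt{q-1}})$ on $U_2,U_3$, with balanced signs in each set. All entries of $A$ lie in $[\frac34,\frac54]$, and both non-zero singular values have order $n$. The flow~\eqref{eq:chain} has energy $2/q$ on each outer set and energy $1$ on $D_2$, where $f_e^2\le4/q^2$. Since $f|_{D_2}$ is a gradient, every flow $h$ with demand $x_{ij}$ has $\sum_{e\in D_2}h_ef_e=1$. By Cauchy--Schwarz,
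\[
V_H(i,j)\ge\frac{q^2}{4|H|},\qquad\text{whereas}\qquad V(i,j)\le2 .
\]
Any constant-factor approximation therefore needs order $n^2$ entries, under additive or multiplicative noise.
\end{Ex}

\section{Conclusion}
A single entry of a rank-one matrix can always be estimated nearly optimally from a small part of the matrix. For fixed accuracy and comparable noise levels, the worst case over masks is $\Theta(n^{5/3})$ entries and nearly linearly many paths. Apart from its own row and column, every entry can use the same observations. In higher rank the exponent remains $5/3$ for random factors, and rises to $2$ in the worst case. Whether the logarithms in Theorems~\ref{Thm:paths} and~\ref{Thm:rank} are needed remains open, as does a version of Theorem~\ref{Thm:rank} at a fixed noise level.

\appendix
\section{Proof of Proposition~\ref{Prop:dom}}\label{app}

We apply Theorem~\ref{Thm:bern} at most $O(n\log^3n)$ times, to matrices of dimension $O(nK^4)$. Each time, ``with high probability'' means with failure probability at most $n^{-C}$ for a large $C$. A union bound then gives the stated probability. None of these events depends on the demand $b$.

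Let $V(b)+|b|^2=1$ and $\phi=L^+b$. For adjacent $v,w$ in either order, write $f_{vw}=\phi_v^\top u_w-u_v^\top\phi_w$. On edges oriented from row to column this is $f^b$, and $b_v=\sum_{w\sim v}f_{vw}u_w$. Define $W_v:\R^{r\times r}\to\R^r$ by $W_vQ=Q^\top u_v$ for a row and $W_vQ=Qu_v$ for a column. The adjoints are $W_v^*z=u_vz^\top$ and $W_v^*z=zu_v^\top$, respectively. We have $\|W_v\|\le K$ and $\E W_v^*W_v=I$. For $v,w$ on opposite sides,
\begin{equation}\label{eq:W}
(W_vQ)^\top u_w=u_v^\top W_wQ,\qquad W_vW_w^*z=(u_v^\top z)\,u_w .
\end{equation}
By the first identity, replacing every $\phi_v$ by $\phi_v-W_vQ$ does not change $f$.

\subsection{Decomposition into blocks}
We use the standard expander decomposition, as in \citet{ST11}. Put
\[
\gamma=\frac1{4\log_2(2n^2)},\qquad\eta=\frac{\gamma^2}{16K^2},\qquad d_0=CK^2\eta^{-2}\log(nK).
\]
In one round, repeat the following while possible. If a vertex has positive degree less than $d_0$, discard its edges. If a component has a cut with fewer edges than $\gamma$ times the volume of its smaller side, postpone these edges to the next round. Charge a postponed cut to the half-edges on the smaller side. Each half-edge is charged at most $\log_2(2n^2)$ times, so at most half of the edges are postponed. Hence there are $O(\log n)$ rounds, and at most $\Lambda n$ edges are discarded.

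The edges left at the end of round $a$ form \emph{layer} $a$, and its non-trivial components are \emph{blocks}. Each block has minimum degree at least $d_0$ and conductance at least $\gamma$. Let $d_{va}$ be the degree of $v$ in layer $a$.

\begin{Lem}\label{Lem:block}
Let $B$ be a block with degrees $d_v$. With high probability, for every $\phi$ there is $Q_B\in\R^{r\times r}$ with
\[
\sum_{v}d_v|\phi_v-W_vQ_B|^2\le16\gamma^{-2}\sum_{e\in B}f_e^2 .
\]
\end{Lem}
\pf Let $X$ and $Y$ be the rows and columns of $B$. Choose $Q_B$ to minimize $\sum_{v\in X}d_v|z_v|^2$, where $z_v=\phi_v-W_vQ_B$. Then $\sum_{v\in X}d_vW_v^*z_v=0$. With $S_v=\sum_{w:\,vw\in B}u_wu_w^\top$, expanding the squares gives
\begin{equation}\label{eq:expand}
\sum_{e\in B}f_e^2=\sum_vz_v^\top S_vz_v-2\sum_{vw\in B}\langle W_v^*z_v,W_w^*z_w\rangle .
\end{equation}
Let $N_0$ be the $(X\times Y)$ matrix with entries $(d_vd_w)^{-1/2}$ on $B$ and zero elsewhere. Its top singular vectors are proportional to $(\sqrt{d_v})_{v\in X}$ and $(\sqrt{d_w})_{w\in Y}$. Let $N$ be $N_0$ with this singular component removed. Cheeger's inequality gives $\|N\|\le1-\gamma^2/2$. The rows and columns of $N$ are projections of those of $N_0$, so their squared norms are at most $1/d_0$. We also write $N$ for $N\otimes I$, and $W_X,W_Y$ for the block diagonal operators formed from the $W_v$. Put $s_v=\sqrt{d_v}z_v$. By the choice of $Q_B$, the removed component contributes nothing, and the last sum in~\eqref{eq:expand} equals $\langle s_X,W_XNW_Y^*s_Y\rangle$.

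The operator $NW_Y^*W_YN^\top$ is a sum, over $w\in Y$, of independent positive semi-definite terms of norm at most $K^2/d_0$. Its mean is $NN^\top$. Theorem~\ref{Thm:bern}, applied to it, to its counterpart for $X$, and to each $S_v/d_v$, gives with high probability
\[
NW_Y^*W_YN^\top\preceq NN^\top+\eta I,\qquad N^\top W_X^*W_XN\preceq N^\top N+\eta I,\qquad S_v\succeq(1-\eta)d_vI .
\]
Consequently
\[
\|W_XNW_Y^*\|^2\le\|W_XN\|^2+\eta K^2\le\|N\|^2+\eta+\eta K^2\le1-\gamma^2/4 .
\]
So~\eqref{eq:expand} is at least $(1-\eta)|s|^2-(1-\gamma^2/8)|s|^2\ge\gamma^2|s|^2/16$.\eop

If $v$ lies in the block $B$ of layer $a$, put $Q_{va}=Q_B$ and $z_{va}=\phi_v-W_vQ_{va}$. Summing over the blocks,
\begin{equation}\label{eq:z}
\sum_{v,a}d_{va}|z_{va}|^2\le\Lambda|f|^2\le\Lambda .
\end{equation}
An edge $vw$ of layer $a$ has $f_{vw}^2\le2K^2(|z_{va}|^2+|z_{wa}|^2)\le\Lambda(1/d_{va}+1/d_{wa})|f|^2$. Now $x_e^\top L^+x_e$ is the maximum of $f_e^2/|f|^2$ over all gradients. So (i) holds as soon as $\pi_{vw}\ge\Lambda(1/d_{va}+1/d_{wa})$, and these lower bounds sum to at most $\Lambda n$.

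\subsection{Joints between blocks}
A single common vertex does not force the matrices of two blocks to be close. We remove the places where this matters.

A \emph{joint} is a vertex $v$ together with two layers $a<a'$ in which it has positive degree. Its \emph{class} is $(a,a',d)$, where $d$ is the power of two with $d\le\min(d_{va},d_{va'})<2d$. There are $O(\log^3n)$ classes, and a vertex occurs at most once in each. View the joints of one class as the edges of a multigraph whose nodes are the blocks they connect. These blocks have more than $d$ vertices, so there are at most $2\nu/d$ nodes.

While this multigraph has an edge of effective resistance greater than $1/d_0$, delete one such edge. At most $2\nu/d$ deletions remove a bridge, and they preserve the number of maximal spanning forests. By Kirchhoff's theorem, every other deletion multiplies that number by at most $1-1/d_0$. Initially it is at most $\nu^{2\nu/d}$. So at most $\Lambda n/d$ joints of the class are deleted. For each deleted joint, discard the edges at $v$ in the one of its two layers where $v$ has the smaller degree; there are fewer than $2d$ of them.

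Let $G'$ consist of the edges never discarded. It depends only on $G$ and $K$, and $|G\setminus G'|\le\Lambda n$. Write $w\sim_av$ for adjacency in layer $a$ within $G'$, let $m_{va}\le d_{va}$ be the corresponding degree, and put $m_v=\sum_am_{va}$. If $a\ne a'$ and both $m_{va}$ and $m_{va'}$ are positive, the corresponding joint has survived.

Fix a class. Take a matrix whose columns are an orthonormal basis of the cut space of the surviving multigraph, and let $o_v\in\R^D$ be its row for the joint at $v$. Then
\begin{equation}\label{eq:o}
\sum_vo_vo_v^\top=I,\qquad D\le2\nu/d,\qquad|o_v|^2\le1/d_0,
\end{equation}
the last because $|o_v|^2$ is the effective resistance. The differences $Q_{va'}-Q_{va}$ lie coordinate-wise in the cut space. So $Q_{va'}-Q_{va}=o_v^\top T$ for some $T\in(\R^{r\times r})^D$, where $o^\top T$ means $\sum_so_sT_s$. By Theorem~\ref{Thm:bern}, $\sum_vo_vo_v^\top\otimes W_v^*W_v\succeq\frac12I$ with high probability. Since $W_v(Q_{va'}-Q_{va})=z_{va}-z_{va'}$, inequality~\eqref{eq:z} yields
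\begin{equation}\label{eq:T}
d\,|T|^2\le2d\sum_v|z_{va}-z_{va'}|^2\le\Lambda .
\end{equation}

\subsection{Small families}
Let $(F_\alpha)$ be a family of vectors depending on the factors and on $b$. Call it \emph{small} if there are positive weights $\omega_\alpha$, depending only on $G$ and $K$, such that $\sum\omega_\alpha\le\Lambda n$ and, on our high probability events, $\sum|F_\alpha|^2/\omega_\alpha\le\Lambda$ for all normalized $b$. By Cauchy--Schwarz,
\[
\frac{|\sum F_\alpha|^2}{\sum\omega_\alpha}\le\sum\frac{|F_\alpha|^2}{\omega_\alpha}.
\]
So smallness is preserved by summing over the parts of a fixed partition of the index set, and by adding up to $\Lambda$ families. It is also preserved by applying operators of norm at most $\Lambda$ to the members.

Put $\Xi_w=W_w^*W_w-I$. These operators are independent, centered, and of norm at most $K^2$.

\begin{Lem}\label{Lem:fluct}
Let vertex sets $N_w$ of sizes $n_w$ and vectors $q_w\in\R^D$, with $D\le2\nu$, depend only on $G$ and $K$. Suppose that
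\[
\sum_wn_wq_wq_w^\top\preceq I,\qquad\sum_wn_w^2|q_w|^2\le4\nu .
\]
Let $T\in(\R^{r\times r})^D$ depend arbitrarily on the factors and on $b$, with $|T|\le\Lambda$. Then the family $F_v=\sum_{w:\,v\in N_w}\Xi_w(q_w^\top T)$ is small.
\end{Lem}
\pf Put $\omega_v=1+\sum_{w:\,v\in N_w}n_w|q_w|^2$, so that $\sum\omega_v\le5\nu$. Put $h_w=\sum_{v\in N_w}\omega_v^{-1/2}\one_v$. The map $T\mapsto(F_v/\sqrt{\omega_v})_v$ is the operator $\sum_wh_wq_w^\top\otimes\Xi_w$. As $|h_w|^2\le n_w$, we have $\sum_w|h_w|^2q_wq_w^\top\preceq I$. For every vector $s$,
\[
\sum_w|q_w|^2(h_w^\top s)^2\le\sum_w|q_w|^2n_w\sum_{v\in N_w}s_v^2/\omega_v\le|s|^2 .
\]
So each summand of the operator has norm at most $K^2$, and both variance parameters in Theorem~\ref{Thm:bern} are at most $K^4$. With high probability the operator has norm at most $\Lambda$.\eop

\subsection{The scalar potentials}
Put $Z_{wa}=W_w^*z_{wa}$. For $m_v>0$ define
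\begin{equation}\label{eq:Q}
Q_v=\frac1{m_v}\sum_a\sum_{w\sim_av}(Q_{va}+Z_{wa}),\qquad\zeta_v=\phi_v-W_vQ_v .
\end{equation}
At isolated vertices of $G'$ put $Q_v=0$; they play no further role.

For $w\sim_av$ we have $Q_{va}=Q_{wa}$, so~\eqref{eq:W} gives $f_{vw}u_w=u_wu_w^\top z_{va}-W_vZ_{wa}$. Sum this over the neighbors of $v$ in $G'$, and use $W_vQ_{va}=\phi_v-z_{va}$. The result is
\[
m_v\zeta_v=b_v-\sum_{w:\,vw\in G\setminus G'}f_{vw}u_w-\sum_a\Big(\sum_{w\sim_av}(u_wu_w^\top-I)\Big)z_{va}.
\]
With high probability the matrix in parentheses has norm at most $\Lambda\sqrt{m_{va}}$. The families $(b_v)$, $(f_e)_{e\in G\setminus G'}$ and $(\sqrt{m_{va}}z_{va})$ are small with unit weights, the last by~\eqref{eq:z}. Hence $(m_v\zeta_v)$ is small. Dividing the weight of $v$ evenly among its $m_v$ edges shows that the family which assigns $\zeta_v$ to each half-edge of $G'$ at $v$ is small. Therefore so are
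\begin{equation}\label{eq:small}
\xi_{vw}=K(|\zeta_v|+|\zeta_w|)\quad(vw\in G')\qquad\text{and}\qquad\Big(\sum_{w:\,vw\in G'}W_w^*\zeta_w\Big)_v .
\end{equation}
For a row $v$ and a column $w$ adjacent in $G'$,
\[
f_{vw}=u_v^\top(Q_v-Q_w)u_w+\zeta_v^\top u_w-u_v^\top\zeta_w .
\]
This gives the pointwise bound in (ii). It remains to show that $\Delta Q$ is small.

From $z_{wa}=W_w(Q_w-Q_{wa})+\zeta_w$ we get $Q_{wa}+Z_{wa}-Q_w=\Xi_w(Q_w-Q_{wa})+W_w^*\zeta_w$. By~\eqref{eq:Q}, then,
\[
(\Delta Q)_v=\sum_a\sum_{w\sim_av}\big(\Xi_w(Q_w-Q_{wa})+W_w^*\zeta_w\big).
\]
The terms containing $\zeta_w$ are small by~\eqref{eq:small}. In the others, substitute
\[
Q_w-Q_{wa}=\sum_{a'\ne a}\frac{m_{wa'}}{m_w}(Q_{wa'}-Q_{wa})+\sum_{a'}\frac1{m_w}\sum_{k\sim_{a'}w}Z_{ka'},
\]
where only layers with $m_{wa'}>0$ occur. We fix $a$ and $a'$, and apply Lemma~\ref{Lem:fluct} with $N_w=\{v:v\sim_aw\}$, so that $n_w=m_{wa}$.

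For the first sum, fix also the class of the joint, with parameter $d$. Take
\[
q_w=\frac{m_{wa'}}{m_w\sqrt{2d}}\,o_w
\]
at the surviving joints of this class, and $q_w=0$ elsewhere. The array is $\pm\sqrt{2d}\,T$, which has norm at most $\Lambda$ by~\eqref{eq:T}. Since $m_{wa}m_{wa'}/m_w\le\min(m_{wa},m_{wa'})<2d$, relation~\eqref{eq:o} gives $\sum n_wq_wq_w^\top\preceq I$ and $\sum n_w^2|q_w|^2\le2dD\le4\nu$.

For the second sum, take
\[
q_w=\frac1{m_w}\sum_{k\sim_{a'}w}m_{ka'}^{-1/2}\,\one_k .
\]
The array is $(\sqrt{m_{ka'}}Z_{ka'})_k$, which has norm at most $\Lambda$ by~\eqref{eq:z}. As $n_w$ and $m_{wa'}$ are at most $m_w$, Cauchy--Schwarz gives
\[
\sum_wn_w(q_w^\top s)^2\le\sum_w\sum_{k\sim_{a'}w}\frac{s_k^2}{m_{ka'}}\le|s|^2,\qquad
\sum_wn_w^2|q_w|^2\le\sum_w\sum_{k\sim_{a'}w}\frac1{m_{ka'}}\le\nu .
\]

Thus $\Delta Q$ is a sum of $O(\log^3n)$ small families, and so it is small. Let $\omega$ be its weights. Let $\pi$ be the weights of $\xi$, increased by the lower bounds required for (i). This proves the proposition.\eop

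\end{document}
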